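\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\hU}{\widehat{\mathcal{U}}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\mode}{\operatorname{mode}}

\title{The Mean and the Mode Are the Only Affine Locations\\ Stable under Hidden Contexts, with an Application to Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Modal bandits were proposed partly because a mode can stay in place while a hidden context changes the reward distribution. We determine which notions of multivariate location have this property. Call a location \emph{stable} if mixing distributions with a common location does not change it. We prove that on smooth densities in any dimension $D\ge2$, the mean and the mode are the only stable affine-equivariant locations. No continuity or measurability is assumed. Under equivariance for similarities alone, the continuous stable locations are the $L^p$ centres, $p\ge 1$, and the mode. Among these, only the mode ignores remote noise. The same list describes exactly the locations for which sublinear regret is possible against hidden contexts. For the mode, we show that adaptive contexts and diffuse noise of constant probability leave the known regret exponent unchanged.
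\end{abstract}

\section{INTRODUCTION}

Statistics offers many ways to assign a centre to a distribution on $\R^D$: the mean, the mode, the geometric median, the medians of \citet{tukey} and \citet{oja}, and many other robust functionals. Any of them can serve as the value of an arm in a multi-armed bandit. \citet{pjj} chose the mode and gave two reasons to prefer it to means and quantiles. It is unaffected by noise of constant probability, provided that the noise is remote and not too concentrated. It can also remain fixed when a hidden, non-stationary context changes the reward distribution.

The choice is expensive. Resolving a gap $\Delta$ between two modes takes about $\Delta^{-(D+4)}$ samples, against $\Delta^{-2}$ for means. Does some other location offer the same protection? We show that none does. In fact, in the affine setting, the second property alone excludes everything except the mean and the mode.

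Throughout, $D\ge2$. Let $\U$ be the set of strictly positive Schwartz probability densities on $\R^D$ that have a unique global maximizer, written $\mode(f)$, with a negative-definite Hessian there. In the Schwartz topology, $\U$ is open among positive Schwartz densities and the mode is continuous. Our results apply by restriction to any functional defined on a larger class. We write $a_\#f$ for the push-forward of $f$ by $a$, $\tau_zf=f(\cdot-z)$, and $\varphi$ for the standard Gaussian density.

\begin{definition}[Location]
A location is a map $T:\U\to\R^D$ such that $T(a_\#f)=a(T(f))$ for every similarity $a(x)=tQx+b$, with $t>0$ and $Q$ orthogonal. It is \emph{affine} if this holds for every invertible affine map $a$.
\end{definition}

\begin{definition}[Stability]
A location $T$ is \emph{stable} if $T(f)=\theta$ whenever $f\in\U$ is, pointwise, a finite or countable mixture $\sum_i\lambda_if_i$ of densities $f_i\in\U$ with $T(f_i)=\theta$. It is \emph{pairwise stable} if this holds for mixtures of two densities.
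\end{definition}

The index $i$ is the hidden context. Stability says that if an arm has location $\theta$ in every context, then it still has location $\theta$ for an observer who cannot see the context.

\section{CONTRIBUTIONS AND RELATED WORK}

\subsection{Stable Locations}

Section~\ref{sec:stable} contains two classifications.
\begin{itemize}
\item Theorem~\ref{thm:affine}, our main result, shows that the mean and the mode are the only stable affine locations. So every affine-equivariant multivariate median admits a population whose subpopulations all have the same median, while the population has a different one.
\item Theorem~\ref{thm:sim} replaces affine equivariance by continuity. The only new solutions are the $L^p$ centres. Corollary~\ref{cor:robust} then characterizes the geometric median and the mode by two different kinds of robustness.
\end{itemize}

Pairwise stability is known in forecasting as the \emph{convex level sets} property \citep{osband} and in decision theory as \emph{betweenness} \citep{dekel}. The closest earlier results concern real-valued functionals. For these, one can separate the sets $\{T<\theta\}$ and $\{T>\theta\}$ by a hyperplane and obtain an estimating equation \citep{lambert,steinwart}. Under monotonicity and further regularity, this leads to shortfall risk measures, generalized quantiles and expectiles \citep{weber,bellini,ziegel,delbaen}.

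That theory does not reach our question, for two reasons. A vector-valued functional has no sublevel sets to separate, and much less is known about such functionals \citep{frongillo,fissler}. Also, the regularity assumptions exclude the mode, which neither minimizes an expected loss nor solves an ordinary estimating equation \citep{heinrich,hmf}. We use the affine symmetries of simplices for Theorem~\ref{thm:affine}. For Theorem~\ref{thm:sim} we use a fixed-point argument that produces an estimating equation whose score is a generalized function.

\subsection{Bandits with Hidden Contexts}

Section~\ref{sec:regret} lets the environment change the reward distributions at every round, subject to keeping each arm's location fixed.
\begin{itemize}
\item Theorem~\ref{thm:learn} identifies all locations for which sublinear regret is possible.
\item Theorem~\ref{thm:regret} gives regret $O(\log n\sum_i\Delta_i^{-(D+3)})$ for the mode. This has the gap dependence of the i.i.d.\ bound of \citet{pjj}, who discuss hidden contexts and constant-probability noise only informally and in simulations.
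\end{itemize}
Stationary bandits with quantiles or general functionals were studied by \citet{szorenyi} and \citet{tran}. \citet{zierahn} allow the means to shift while their gaps stay fixed. Recent work on the mode itself treats adaptation \citep{arias}, confidence sets \citep{paul} and privacy \citep{auddy}.

\subsection{Other characterizations of location}

\citet{bickel} developed an axiomatic theory of location on the line, in which scale equivariance singles out power losses among $M$-functionals. In higher dimensions, equivariance under all linear maps, including singular ones, forces the sample mean \citep{obenchain,dudley}. We require equivariance only under invertible maps, as is usual in robust statistics. To our knowledge, neither classification below was previously known.

\section{STABLE LOCATIONS}\label{sec:stable}

\subsection{Affine locations}

\begin{theorem}[Mean or mode]\label{thm:affine}
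An affine location is stable if and only if it is the mean or the mode.
\end{theorem}

The assumption $D\ge2$ is needed, since on the line the median is a third solution.

We first set up the proof. Extend $T$ to the cone $\hU=\{cf:c>0,\ f\in\U\}$ by $T(cf)=T(f)$, and let $L=\{f\in\hU:T(f)=0\}$. Call a function \emph{balanced} if it is invariant under a linear map $R$ of finite order with no nonzero fixed vector. Even functions are balanced. Since $|\det R|=1$, equivariance puts every balanced element of $\hU$ in $L$. We write $N_R(x)^2$ for the average of $|R^ix|^2$ over the powers of $R$. This is a positive-definite quadratic form invariant under $R$.

\begin{definition}[Peak]
A peak is a balanced function $s\in C_c^\infty(\R^D)$ with $0\le s\le s(0)$. Let $\C$ be the set of finite-valued functions that are pointwise countable sums of peaks and elements of $L$.
\end{definition}

The following decomposition, proved in Appendix~\ref{app:affine}, is the main step.

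\begin{proposition}\label{prop:decomp}
Let $T$ be an affine location other than the mean. Let $f$ be a Schwartz function whose unique global maximizer is $0$, with $f(0)>0$ and a negative-definite Hessian at $0$. For every $z\in\R^D$ there is a radial Schwartz function $w$ with $0\le w\le w(0)=w(z)$ such that $f+\tau_zw\in\C$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:affine}]
The mean is stable by Fubini's theorem. The mode is stable because a common maximizer of the components maximizes the mixture.

Now let $T$ be affine and stable, and suppose that it is neither the mean nor the mode. Choose $f_0\in\U$ with $z:=T(f_0)\ne\mode(f_0)$. For small $\eta>0$, the function $f_1=f_0+\eta\tau_z\varphi$ lies in $\hU$ and its mode differs from $z$. Translate so that $\mode(f_1)=0$ and $z\neq0$. For small $\epsilon>0$, Proposition~\ref{prop:decomp} applies to $f_1-\epsilon\varphi$. Let $w$ be the resulting function and put $F=f_1+\tau_zw$. Since $\tau_zw$ attains its maximum at $0$, we have $F\in\hU$. We compute $T(F)$ in two ways.

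First, $F=f_0+\tau_z(\eta\varphi+w)$. Both terms lie in $\hU$ and have location $z$. Hence $T(F)=z$.

Second, $F-\epsilon\varphi\in\C$. If $s$ is a peak with symmetry $R$ and $\delta>0$, then
\[
s+\delta\varphi=\big(s+\delta'e^{-MN_R^2}\big)+\big(\delta\varphi-\delta'e^{-MN_R^2}\big).
\]
For $M$ large and then $\delta'>0$ small, both terms are balanced elements of $\hU$. Sharing $\epsilon\varphi$ among the countably many peaks therefore writes $F$ as a countable sum of elements of $L$. Hence $T(F)=0$, a contradiction.
\end{proof}

\begin{corollary}[Loss minimizers]
Let $T$ be an affine location. Suppose that a measurable loss $\ell\ge0$ has $\int\ell(y,x)f(x)\,dx$ finite for all $y$ and all $f\in\U$, and that this integral is minimized only at $y=T(f)$. Then $T$ is the mean.
\end{corollary}

\begin{proof}
By Tonelli's theorem $T$ is stable. The mode is excluded as in \citet{heinrich}. Adding to $\varphi$ a narrow bump of fixed large height moves the mode to a chosen point $y\ne0$. As the width tends to zero, the expected losses of $0$ and $y$ converge to their values under $\varphi$, so $0$ remains strictly better.
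\end{proof}

\subsection{Locations equivariant under similarities}

For $1\le p<\infty$, the \emph{$L^p$ centre} of $f$ is the minimizer of the strictly convex function $\Phi_f(y)=\int|x-y|^pf(x)\,dx$. It is the geometric median for $p=1$ and the mean for $p=2$.

\begin{theorem}[Classification]\label{thm:sim}
A location is continuous and pairwise stable if and only if it is an $L^p$ centre or the mode.
\end{theorem}

Continuity here refers to the Schwartz topology, so it is much weaker than continuity in total variation. The proof is in Appendix~\ref{app:sim}.

\subsection{Robustness}

Let $f_{\epsilon,z}=(1-\epsilon)\varphi+\epsilon\tau_z\varphi$, which lies in $\U$ when $\epsilon<1/2$ and $|z|$ is large. Say that $T$ \emph{forgets remote noise} if $T(f_{\epsilon,z})\to0$ as $|z|\to\infty$ for some $\epsilon\in(0,1/2)$.

\begin{corollary}\label{cor:robust}
Among continuous pairwise stable locations, only the mode forgets remote noise, and only the geometric median is continuous in total variation.
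\end{corollary}

\begin{proof}
Clearly $\mode(f_{\epsilon,z})\to0$. A tall narrow bump shows that the mode is discontinuous in total variation.

For the $L^p$ centre, put $V(y)=\int(x-y)|x-y|^{p-2}\varphi(x)\,dx$. Then $V$ is continuous, $V(0)=0$, and $|V(y)|\sim|y|^{p-1}$ at infinity. The centre $\theta_z$ of $f_{\epsilon,z}$ solves
\[
(1-\epsilon)V(\theta_z)+\epsilon V(\theta_z-z)=0.
\]
Thus $\theta_z\not\to0$. If $p>1$ then $|\theta_z|\to\infty$ for every $\epsilon$, which also rules out continuity in total variation. For $p=1$, the convex function $\Phi_f(y)-\Phi_f(0)$ changes by at most $|y|\,\|f-g\|_1$ when $f$ is replaced by $g$. Its unique minimizer is therefore continuous in total variation.
\end{proof}

\begin{remark}
The two properties that motivated modal bandits thus characterize the mode among continuous locations. They are also incompatible with continuity under small amounts of arbitrary contamination.
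\end{remark}

\section{REGRET ANALYSIS}\label{sec:regret}

There are $K$ arms with unknown locations $\theta_1,\dots,\theta_K$, and a known $1$-Lipschitz score $r:\R^D\to\R$. At round $t$ the environment, which sees the past and may randomize, secretly chooses densities $f_{t,i}$ with $T(f_{t,i})=\theta_i$. The learner pulls an arm $I_t$ and observes a draw from $f_{t,I_t}$. The regret is
\[
\mathcal R(n)=\sum_{t=1}^n\Delta_{I_t},\qquad \Delta_i=\max_jr(\theta_j)-r(\theta_i).
\]

\begin{definition}[Learnability]
$T$ is learnable if, for every $K$, every $r$ and every compact $\K\subset\U$, the minimax expected regret against environments with all $f_{t,i}\in\K$ is $o(n)$. The learner may know $\K$ and $n$.
\end{definition}

\begin{theorem}\label{thm:learn}
Let $T$ be any location.
\begin{enumerate}
\item[(a)] $T$ is learnable if and only if it is an $L^p$ centre or the mode.
\item[(b)] Suppose that $T$ is affine and is neither the mean nor the mode. Then there are a linear score, a constant $c>0$ and two fixed two-armed environments with i.i.d.\ contexts such that, for every learner and every $n$, one of them gives $\E\mathcal R(n)\ge cn$.
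\end{enumerate}
\end{theorem}

For the mode we give a quantitative bound on a larger class. For $\Lambda\ge1$ and $|\theta|\le\Lambda$, let $\mathcal Q_\Lambda(\theta)$ be the set of densities $f$, not necessarily smooth, with
\[
f(\theta)\le\Lambda,\qquad \Lambda^{-1}\min\{|x-\theta|^2,1\}\le f(\theta)-f(x)\le\Lambda|x-\theta|^2\quad\text{for all }x.
\]
Algorithm~\ref{alg} combines successive elimination \citep{evendar} with the histogram mode \citep[see][]{arias}.

\begin{algorithm}[h]
\caption{Modal Elimination}\label{alg}
\begin{algorithmic}
\STATE Input: horizon $n$ and constants $\Lambda,C_0$. All arms start active. Stop after $n$ pulls.
\FOR{$\eta=1,1/2,1/4,\dots$}
\STATE Pull each active arm $m=\lceil C_0\eta^{-(D+4)}\log n\rceil$ times in a row.
\STATE Take the cubes of a grid with cell diameter $\eta/(4\Lambda)$ that meet the closed ball $B(0,\Lambda)$.
\STATE Let $\widehat\theta_i$ be the centre of a cube containing the most new samples of arm $i$.
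\STATE Deactivate each arm with $r(\widehat\theta_i)<\max_{j\text{ active}}r(\widehat\theta_j)-2\eta$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:regret}
There are $C_0,C$, depending only on $D$ and $\Lambda$, with the following property. If all $f_{t,i}\in\mathcal Q_\Lambda(\theta_i)$ and $n\ge2$, then Algorithm~\ref{alg} satisfies
\[
\E\mathcal R(n)\le C\min\Big\{1+\log n\sum_{i:\Delta_i>0}\Delta_i^{-(D+3)},\ \ (K\log n)^{\frac1{D+4}}\,n^{\frac{D+3}{D+4}}\Big\}.
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:regret}.

\begin{remark}
Theorem~\ref{thm:regret} covers noise of any probability $\epsilon<1$. Let $f\in\mathcal Q_\Lambda(\theta)$, and let $q$ be a density that vanishes on $B(\theta,1)$ and satisfies $\epsilon q\le(1-\epsilon)/(2\Lambda)$. Then $(1-\epsilon)f+\epsilon q\in\mathcal Q_{2\Lambda/(1-\epsilon)}(\theta)$.
\end{remark}

\section{CONCLUSION}

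In dimension two and above, exactly two affine notions of location survive the pooling of hidden contexts. A learner who also wants to ignore remote noise must use the mode, and so must accept its sample complexity. These conclusions concern contexts that share only their location; contexts that also share a scatter matrix leave room for other functionals. We do not know whether Theorem~\ref{thm:affine} holds for pairwise stable locations with no regularity assumption.

\appendix

\section{Proof of the Decomposition}\label{app:affine}

The cone $\C$ is invariant under invertible linear changes of variable and is closed under pointwise convergent countable sums. The \emph{moment} of $h$ is $\int xh(x)\,dx$. Balanced functions have moment zero. We write $h^{\rm e}$ and $h^{\rm o}$ for the even and odd parts of $h$, and $\|h\|$ for its supremum norm. A function is \emph{rapidly decreasing} if it is $O((1+|x|)^{-N})$ for every $N$. A sequence is rapidly decreasing if it is $O(2^{-Ni})$ as $i\to+\infty$, for every $N$.

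Fix a smooth, radial, nonincreasing function $\chi$ equal to $1$ on $|x|\le1$ and to $0$ on $|x|\ge2$. We also regard it as a function of the radius. Put $\chi_i=\chi(\cdot/2^i)$ for $i\in\mathbb Z$, and $\omega(x)=2e^{-|x|^2}\chi(x)$. These are peaks, and
\[
\min\{|x|^2,1\}\le\omega(0)-\omega(x)\le2\min\{|x|^2,1\}.
\]
It follows that the following even functions are also peaks:
\begin{equation}\label{eq:raise}
\max\{1,4^{-i}\}\,\omega+\chi_k-\chi_i\quad(i\le k),\qquad\quad 2\omega+2\chi_{j+1}-\omega(\cdot/2^j)\quad(j\ge0).
\end{equation}
A \emph{pedestal of level $k$} is a sum $\sum_{i\ge k}c_i\chi_i$ with $c_i\ge0$ rapidly decreasing. It is a Schwartz function and is constant on $|x|\le2^k$. Its \emph{height} is $\sum_i c_i$.

The first lemma shows that, away from the origin, the moment is the only obstruction to a decomposition into balanced functions.

\begin{lemma}[One annulus]\label{lem:annulus}
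Let $\Omega=\{a<|x|<b\}$ with $0<a<b$. There are $C$ and $J$ such that every continuous $h$ that vanishes outside $\Omega$ and has moment zero satisfies
\[
h+C\|h\|(\chi_{-J}+\chi_J)\in\C .
\]
\end{lemma}

\begin{proof}
A \emph{centred simplex} is a tuple $(x_0,\dots,x_D)$ that spans $\R^D$ and sums to zero. Its \emph{shift} is the linear map $R$ with $Rx_i=x_{i+1}$, indices being taken modulo $D+1$. It has order $D+1$, and it has no nonzero fixed vector because $\sum_iR^i=0$. Let $E$ be the Banach space of continuous functions that vanish outside $\Omega$.

\underline{Step 1: Averaging over simplices.}
Every $x\in\overline\Omega$ is the vertex $x_0$ of a centred simplex whose other vertices lie in $\Omega$. Indeed, take $x_i=-x/D+y_i$, where $y_1,\dots,y_D$ form a regular simplex of suitable size centred at $0$ in $x^\perp$. Let $R$ be its shift and put $R_A=ARA^{-1}$.

If $Ax=x$ then $R_A^ix=Ax_i$. For $1\le i\le D$ the vectors $x$ and $x_i$ are independent, because $D\ge2$. So $A\mapsto R_A^ix$ is a submersion at $A=I$. Hence, for $y$ in a neighbourhood of $x$ and $A$ in a neighbourhood of $I$, each map $A\mapsto R_A^iy$ is a submersion with values in a fixed compact subset of $\Omega$. Let $A$ be random, with a smooth density compactly supported in that neighbourhood of $I$.

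Cover $\overline\Omega$ by finitely many such neighbourhoods, indexed by $\nu$, and take a subordinate smooth partition of unity $(\zeta_\nu)$. For $h\in E$ define
\[
Sh=\sum_\nu\E_A\sum_{i=0}^D(R_{\nu,A}^i)_\#(\zeta_\nu h)=h+Gh,
\]
where $G$ collects the terms with $i\ge1$. A submersion pushes smooth compactly supported densities forward to smooth densities. Applied to $(A,y)\mapsto(R_{\nu,A}^iy,y)$, this shows that $G$ has a smooth compactly supported kernel. Thus $G$ is compact on $E$, and $S(E)$ is closed and of finite codimension.

\underline{Step 2: Cauchy's equation.}
Let $M\ge2$ bound the norms of all powers of the maps $R_{\nu,A}$. Call $s\in C_c^\infty(\Omega)$ \emph{basic} if it is invariant under a shift whose powers have norm at most $M$. Let $\mathcal B$ be the closed convex hull in $E$ of the basic functions with $\|s\|\le1$, and let $Y=\bigcup_{t>0}t\mathcal B$ be its span.

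Approximating $h$ uniformly by elements of $C_c^\infty(\Omega)$ shows that each inner sum in the definition of $Sh$ lies in $(D+1)\|h\|\mathcal B$. So $Y\supset S(E)$, and therefore $Y$ is closed. By Baire's theorem, $\mathcal B$ contains a ball of $Y$ about $0$.

Let $\mu$ be a finite signed measure on $\Omega$ that annihilates $Y$. Then $\mu=-G^*\mu$, so $\mu$ has a smooth density $\psi$. Each point of $\Omega$ is a vertex of a regular centred simplex in $\Omega$, whose shift is orthogonal. For any nearby centred simplex, test $\mu$ against the orbit sum of an approximate identity at one vertex. This gives
\[
\psi(-x_1-\dots-x_D)+\psi(x_1)+\dots+\psi(x_D)=0
\]
on an open set of tuples $(x_1,\dots,x_D)$. Differentiating once in $x_1$ and once in $x_2$ shows that the Hessian of $\psi$ vanishes on $\Omega$. Since $\Omega$ is connected, $\psi$ is affine, and the equation forces its constant term to be zero. By the Hahn--Banach theorem, $Y$ contains every $h\in E$ of moment zero.

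Such an $h$ lies in $C_1\|h\|\mathcal B$ for a fixed $C_1$. Approximate it within $\|h\|/2$ by a finite sum of basic functions, and repeat with the remainder. We obtain $h=\sum_ks_k$ with each $s_k$ basic and $\sum_k\|s_k\|\le2C_1\|h\|$.

\underline{Step 3: From basic functions to peaks.}
Let $s$ be basic with shift $R$, so that $|x|/M\le N_R(x)\le M|x|$. The function
\[
p=\chi(2MN_R/a)+\chi(N_R/(Mb))
\]
is even and $R$-invariant, takes values in $[0,2]$, and equals $1$ on $\Omega$. It equals $2$ for $|x|\le a/(2M^2)$ and $0$ for $|x|\ge2M^2b$. So $s+\|s\|p$ is a peak. For $J$ large, depending only on $a,b,M$, the function $2\chi_{-J}+2\chi_J-p$ is a peak too. Hence $s+2\|s\|(\chi_{-J}+\chi_J)\in\C$, and we sum over the $s_k$.
\end{proof}

For the rest of this appendix, $T$ is an affine location other than the mean. This lets us remove the condition on the moment.

\begin{lemma}[All scales]\label{lem:scales}
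Let $W\ge0$ be rapidly decreasing. There are a constant $C$ and a pedestal $P$ of level $1$ such that, for every continuous $h$ with $|h(x)|\le\min\{|x|^{5/2},W(x)\}$ and every integer $j\ge0$,
\[
h(\cdot/2^j)+C\omega+P(\cdot/2^j)\in\C .
\]
\end{lemma}

\begin{proof}
Some $f\in L$ has nonzero moment. The function $f(x)+2f(-x/2)$ lies in $\C$, has zero gradient at $0$, and has nonzero moment. Rotate it and multiply it by a nonnegative constant to get $g\in\C$ with the same moment as $h$. All bounds below are uniform in $h$.

Put $e=\chi g^{\rm e}$ and $h'=h-g+e$. For $C_1$ large, $C_1(\omega+\chi_1)-e$ is a peak. Hence
\begin{equation}\label{eq:reduce}
h+C_1(\omega+\chi_1)-h'\in\C .
\end{equation}
The function $h'$ has moment zero and is rapidly decreasing. It is $O(|x|^{5/2})$ near $0$, because $g^{\rm o}=O(|x|^3)$.

Let $\Omega_i=\{2^i<|x|<2^{i+2}\}$, and let $m_i$ be the moment of $h'\chi_{i+1}$. Rescaling fixed bumps gives $\beta_i\in C_c(\Omega_i\cap\Omega_{i+1})$ with moment $m_i$ and $\|\beta_i\|=O(2^{-i(D+1)}|m_i|)$. The functions
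\[
h_i=h'(\chi_{i+1}-\chi_i)-\beta_i+\beta_{i-1},\qquad i\in\mathbb Z,
\]
vanish outside $\Omega_i$, have moment zero, and sum to $h'$. Their norms are $O(2^{5i/2})$ as $i\to-\infty$. The norms are also rapidly decreasing as $i\to+\infty$, since $-m_i$ is the moment of $h'(1-\chi_{i+1})$.

Apply Lemma~\ref{lem:annulus} to each $h_i$ after rescaling, and sum. This gives $h'+\sum_{i\in\mathbb Z}a_i\chi_i\in\C$ for a fixed nonnegative sequence $(a_i)$ with the same two decay properties. Since $\sum_{i\le0}4^{-i}a_i<\infty$, we may add multiples of the first peak in \eqref{eq:raise} to replace each $\chi_i$ with $i\le0$ by $4^{-i}\omega+\chi_1$. Adding \eqref{eq:reduce} proves the case $j=0$. For general $j$, dilate by $2^j$ and add a multiple of the second peak in \eqref{eq:raise}.
\end{proof}

The next lemma is where we use that the maximum of $f$ is global.

\begin{lemma}[Wide pedestals of bounded height]\label{lem:wide}
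Let $f$ be as in Proposition~\ref{prop:decomp}. There are $\kappa,B>0$ such that, for every $k\ge1$, some pedestal $P$ of level $k$ and height at most $B$ satisfies $f-\kappa\omega+P\in\C$.
\end{lemma}

\begin{proof}
The difference $f(0)-f(x)$ is at least a positive multiple of $\min\{|x|^2,1\}$. So we can fix $\kappa>0$ such that $u=f-3\kappa\omega$ satisfies $u\le u(0)$ and $u(0)>0$. For a large integer $l$, write $u=e+h-d$, where
\[
e=u^{\rm e}\chi_{-l}+u(0)(\chi_l-\chi_{-l}),\qquad
h=u^{\rm o}\chi_{-l}+u(1-\chi_l),\qquad
d=(u(0)-u)(\chi_l-\chi_{-l}).
\]
For large $l$, the function $e$ is a peak. It suffices to show that each of $h+\kappa\omega$ and $-d+\kappa\omega$ lies in $\C$ after adding a pedestal of level $k$, with height bounded independently of $k$.

\underline{Step 1: The term $h$.}
Let $W=|u|^{1/2}+\varphi$. Since $u^{\rm o}=O(|x|^3)$, we have $|h|\le\epsilon_l\min\{|x|^{5/2},W\}$ with $\epsilon_l\to0$. Apply Lemma~\ref{lem:scales} with $j=0$. Then use \eqref{eq:raise} to replace each $\chi_i$ with $1\le i<k$ by $\omega+\chi_k$. The coefficient of $\omega$ and the height of the pedestal are both $O(\epsilon_l)$, uniformly in $k$. Fix $l$ so that the coefficient is at most $\kappa$.

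\underline{Step 2: The term $-d$.}
The function $d$ is smooth and nonnegative, with compact support away from $0$. Split it into finitely many such functions $d_\nu$, each supported in a narrow circular cone about a unit vector $v_\nu$.

Fix $\nu$, and let $Q$ be the shift of a regular centred simplex with vertex $v_\nu$. For $1\le i\le D$, the component of $Q^iv_\nu$ orthogonal to $v_\nu$ has length $\sqrt{1-D^{-2}}>1/2$. Taking the cones narrow enough, the corresponding component of $Q^ix$ has length at least $|x|/2$ throughout the cone. For a large integer $j$, let $A$ fix $v_\nu$ and multiply $v_\nu^\perp$ by $2^j$, and put $R=AQA^{-1}$. The map $A^{-1}$ sends the cone into itself. Hence, for $x$ in the support of $d_\nu$ and $1\le i\le D$,
\begin{equation}\label{eq:far}
2^{j-1}\langle x,v_\nu\rangle\le|R^ix|\le2^j|x| .
\end{equation}

The function $s_\nu=\sum_{i=0}^D(R^i)_\#d_\nu$ is balanced, vanishes at $0$, and takes values in $[0,\sigma_\nu]$, where $\sigma_\nu=(D+1)\|d_\nu\|$. Let $p_\nu=\chi(N_R/\rho)$, with $\rho$ so large that $p_\nu=1$ on the supports of $s_\nu$ and $\chi_k$. Then $\sigma_\nu p_\nu-s_\nu$ is a peak. So is $\chi_k+\chi_{k'}-p_\nu$ for all large $k'\ge k$. With $s=\sum_\nu s_\nu$ and $\sigma=\sum_\nu\sigma_\nu$, we get
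\begin{equation}\label{eq:holes}
-s+\sigma(\chi_k+\chi_{k'})\in\C .
\end{equation}
Here $\sigma$ depends on neither $j$ nor $k$.

It remains to treat $s-d$. By \eqref{eq:far}, the function $q=(s-d)(2^j\,\cdot)$ is supported in an annulus that does not depend on $j$, and $\|q\|\le\sigma$. Since $s$ has moment zero, the moment of $q$ is $O(2^{-j(D+1)})$. Using fixed bumps in that annulus, write $q=q'+q''$, where $q'$ has moment zero and $\|q''\|=O(2^{-j(D+1)})$.

Apply Lemma~\ref{lem:annulus} to $q'$ and Lemma~\ref{lem:scales} to a multiple of $q''$, both at scale $2^j$. For $j\ge k+J$ large enough, this gives $s-d+\kappa\omega+P'\in\C$. Here $P'$ is a pedestal of level $k$ and height at most $2C(\sigma+1)+1$, with $C$ and $J$ from Lemma~\ref{lem:annulus}. Adding \eqref{eq:holes} finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:decomp}]
We must move the centre of the pedestal from $0$ to $z$. For $|y|\le1/2$, the function $\tau_y\chi-\chi$ is $O(|y|)$ and is supported in $1/2\le|x|\le5/2$. Lemma~\ref{lem:scales} therefore gives a constant $C$ and a rapidly decreasing nonnegative sequence $(a_i)_{i\ge1}$ such that
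\begin{equation}\label{eq:shift}
\tau_z\chi_j-\chi_j+|z|2^{-j}\Big(C\omega+\sum_{i>j}a_{i-j}\chi_i\Big)\in\C
\qquad\text{whenever } j\ge0,\ 2^j\ge2|z| .
\end{equation}
Take $\kappa$ and $B$ from Lemma~\ref{lem:wide}. Choose $k\ge1$ so large that $\delta=|z|2^{-k}$ satisfies
\[
\delta\le1/2,\qquad \delta\sum_ia_i\le1/2,\qquad 2BC\delta\le\kappa.
\]
Let $P=\sum_{i\ge k}c_i\chi_i$ be the pedestal given by that lemma. Define recursively
\[
b_i=c_i+|z|\sum_{k\le j<i}2^{-j}b_ja_{i-j},\qquad i\ge k .
\]
Summing over any initial range of $i$ shows that $\sum_ib_i\le2B$. For each $N$, the numbers $\beta_i=2^{Ni}b_i$ satisfy $\beta_i\le C_N(1+\sum_{k\le j<i}2^{-j}\beta_j)$. They are therefore bounded by $C_N\prod_{j\ge k}(1+C_N2^{-j})<\infty$. So $w=\sum_{i\ge k}b_i\chi_i$ is a pedestal of level $k$, and $w(z)=w(0)$.

Multiply \eqref{eq:shift} by $b_j$ and sum over $j\ge k$. By the recursion, the result is
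\[
\tau_zw-w+\kappa'\omega+(w-P)\in\C,\qquad\text{where }\kappa'\le2BC\delta\le\kappa .
\]
Adding $(\kappa-\kappa')\omega$ and $f-\kappa\omega+P$ gives $f+\tau_zw\in\C$.
\end{proof}

\section{Proof of the Classification under Similarities}\label{app:sim}

The $L^p$ centres and the mode are continuous locations. They are stable because each optimizes a criterion that is linear in $f$. For the converse, let $T$ be continuous and pairwise stable.

Put $w_0(x)=\exp(-\sqrt{1+|x|^2})$. Let $X$ be the Fr\'echet space of smooth functions $h$ for which all the seminorms $\|\partial^\alpha h/w_0\|$ are finite. It embeds continuously in the Schwartz space, and $v\mapsto\tau_vh$ is continuous into $X$ for each $h\in X$. The function $w_0\in L$ has a convex open neighbourhood $O\subset X$ contained in $\hU$. By pairwise stability, $L\cap O$ is convex.

\begin{lemma}[Estimating equation]\label{lem:score}
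There is a continuous linear surjection $\Psi:X\to\R^D$ whose kernel is the span of $L\cap X$. Moreover, $\Psi(\chi_jh)\to\Psi(h)$ as $j\to\infty$ for every $h\in X$.
\end{lemma}

\begin{proof}
\underline{Step 1: Finitely many directions correct every perturbation.}
Choose $\rho>0$ such that $\tau_vw_0\in O$ for $|v|\le\rho$. By continuity and compactness, there is a convex neighbourhood $V$ of $0$ in $X$ with
\[
\tau_vw_0+h\in O,\qquad|T(\tau_vw_0+h)-v|\le\rho\qquad\text{for all }|v|\le\rho,\ h\in2V .
\]
A partition of unity on the ball gives a continuous map $v\mapsto e(v)$, with values in a finite-dimensional subspace $E\subset X$, such that $w_0+e(v)-\tau_vw_0\in V$. For $h\in V$, the map $v\mapsto v-T(w_0+e(v)+h)$ sends the ball into itself. At a Brouwer fixed point, $w_0+e(v)+h\in L\cap O$. Thus
\begin{equation}\label{eq:cover}
V\subset A+Z,\qquad\text{where } A=(L\cap O)-w_0\text{ and }Z\subset E\text{ is compact.}
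\end{equation}

\underline{Step 2: The level set is locally flat.}
This is a standard consequence of \eqref{eq:cover} \citep[cf.][]{blm}, and we include the argument. Let $H$ be the span of $A$. It contains $w_0$, since $L$ is a cone. It contains every $g\in L\cap X$, since $w_0+tg\in L\cap O$ for small $t>0$. So $H$ is the span of $L\cap X$.

By \eqref{eq:cover}, $H$ has finite codimension $c$. The quotient map $\Psi:X\to X/H\cong\R^c$ is bounded on $V$, and hence continuous.

Choose finitely many points of $A$ whose span $E'$ contains $E\cap H$. Since $A$ is convex and contains $0$, the set $A\cap E'$ has an interior point $a_*$ relative to $E'$. Each $h\in V\cap H$ equals $a+\zeta$ with $a\in A$ and $\zeta\in Z\cap H\subset E'$. For a small $\lambda>0$ that does not depend on $h$,
\[
(1-\lambda)a_*+\lambda h=(1-\lambda)\Big(a_*+\frac{\lambda\zeta}{1-\lambda}\Big)+\lambda a\in A .
\]
Put $F=w_0+(1-\lambda)a_*\in L\cap O$. For $f$ in an $X$-neighbourhood of $F$, we have shown that $T(f)=0$ if and only if $\Psi(f)=0$.

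\underline{Step 3: The codimension is $D$.}
Let $U:\R^c\to X$ be a linear right inverse of $\Psi$. For small $y\in\R^c$ and $v\in\R^D$,
\[
T(F+Uy)=v\iff\Psi\tau_{-v}(F+Uy)=0\iff y=-(\Psi\tau_{-v}U)^{-1}\Psi\tau_{-v}F .
\]
The first and last formulas define mutually inverse continuous maps near the origins of $\R^c$ and $\R^D$. Invariance of domain gives $c=D$.

\underline{Step 4: Cutoffs.}
The functions $h_j=(1-\chi_j)h$ are bounded in $X$ and tend to $0$ in the Schwartz space. Let $y$ be a limit point of the bounded sequence $\Psi(h_j)$. For a small fixed $\eta>0$, Step 2 gives $F+\eta(h_j-U\Psi h_j)\in L$ for all $j$. Continuity of $T$ gives $F-\eta Uy\in L$. Applying $\Psi$ yields $y=0$.
\end{proof}

Let $\psi$ be the restriction of $\Psi$ to $C_c^\infty$. By Lemma~\ref{lem:score}, it is a vector of $D$ linearly independent distributions.

\begin{lemma}[Homogeneity]\label{lem:hom}
After a change of basis in the range of $\Psi$, there is $\gamma\in\R$ such that $\psi(tQx)=t^\gamma Q\psi(x)$ for all $t>0$ and all orthogonal $Q$. Away from the origin, $\psi(x)=c\,x|x|^{\gamma-1}$ for a constant $c$, possibly zero. The distribution $\psi$ is tempered, and
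\begin{equation}\label{eq:est}
\langle\psi,f(\cdot+T(f))\rangle=0\qquad\text{for all }f\in\hU .
\end{equation}
\end{lemma}

\begin{proof}
If $A=tQ$ with $0<t\le1$, then $A_\#$ maps $X$ into $X$ and $L$ into $L$. It therefore maps $\ker\Psi$ into itself, so $\Psi A_\#=M(A)\Psi$ for a matrix $M(A)$. The map $M$ is multiplicative, and testing on $C_c^\infty$ shows that it is continuous.

Let $\mathcal H_\ell$ be the space of homogeneous harmonic polynomials of degree $\ell$, which is an irreducible representation of the orthogonal group. The functions $aP$, with $a\in C_c^\infty$ radial and $P\in\bigcup_\ell\mathcal H_\ell$, span a dense subspace of $C_c^\infty$. For fixed $a$, the map $P\mapsto\Psi(aP)$ intertwines the action on $\mathcal H_\ell$ with $M$, so it is either zero or injective.

If $\ell\ne1$, the polynomial $P=\operatorname{Re}(x_1+\mathrm ix_2)^\ell$ is invariant under an orthogonal map of finite order with no nonzero fixed vector. Then $w_0+\epsilon aP\in L$ for small $\epsilon$, so $\Psi(aP)=0$ and the map is zero. Hence for $\ell=1$ and some $a$ the map is an isomorphism. In the corresponding basis, $M(Q)=Q$. The matrix $M(tI)$ commutes with every $Q$, so it is scalar. By continuity and multiplicativity it equals $t^\gamma I$.

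The maps $tQ$ act transitively on $\R^D\setminus\{0\}$, so averaging over them shows that $\psi$ is smooth there. The vector $\psi(x)$ is fixed by every $Q$ that fixes $x$, so it is parallel to $x$. This gives the stated formula and shows that $\psi$ is tempered. By Lemma~\ref{lem:score}, \eqref{eq:est} holds on $\hU\cap X$. The approximations $\chi_jf+w_0/j$ show that this set is dense in $\hU$, and \eqref{eq:est} extends by continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
A nonzero homogeneous distribution supported at the origin has degree at most $-D$. So one of degree greater than $-D$ is determined by its values away from the origin.

\underline{Case 1: $\gamma\ge0$.}
Here $\psi=c\,x|x|^{\gamma-1}$ on all of $\R^D$, with $c\ne0$. Equation \eqref{eq:est} says that $T(f)$ is a critical point of $\Phi_f$ with $p=\gamma+1$. So $T$ is the $L^p$ centre.

In the remaining cases $\gamma<0$. The Fourier transform of $\psi$ is equivariant and homogeneous of degree $-D-\gamma>-D$. Hence
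\begin{equation}\label{eq:fourier}
\widehat\psi(\xi)=c'\,\xi|\xi|^{-D-\gamma-1},\qquad c'\ne0 .
\end{equation}

\underline{Case 2: $\gamma=-D-1$.}
Now $\psi$ is a multiple of $\nabla\delta_0$, so $T(f)$ is always a critical point of $f$. Given $f\in\U$ with mode $\theta$, let $f_a=(1-a)\tau_\theta\varphi+af\in\U$ for $0\le a\le1$. The set $\{a:T(f_a)=\theta\}$ contains $0$ and is closed. It is also open, because $\theta$ is a nondegenerate critical point of every $f_a$. So $T(f)=\theta$.

\underline{Case 3: $\gamma<0$ and $\gamma\ne-D-1$.}
We show that this contradicts continuity. Call a function \emph{axial} if it is even in each of $x_2,\dots,x_D$. All functions below are axial. For axial $f\in\hU$, both $T(f)$ and $\mode(f)$ lie on the first axis, which we identify with $\R$. By \eqref{eq:est}, $T(f)$ is a zero of the smooth function
\[
v_f(t)=\langle\psi_1,f(\cdot+te_1)\rangle .
\]
Formula \eqref{eq:fourier} gives three facts:
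\begin{itemize}
\item $v_f(0)$, $v_f'(0)$ and $v_f''(0)$ are linearly independent functionals on axial test functions;
\item so are $v_f(0)$ and $\partial_1f(0)$;
\item $v_\varphi(0)=0$ and $v'_\varphi(0)\ne0$.
\end{itemize}

Choose a test function $h$ with $v_h(0)=0$ and $\partial_1h(0)\ne0$, and let $f_0=\varphi+\epsilon h$. For small $\epsilon>0$ we have $v_{f_0}'(0)\neq0$, and $0$ is the only zero of $v_{f_0}$ in a fixed interval about $0$. By continuity, $T(f_0)=0$. On the other hand, $\theta:=\mode(f_0)\ne0$.

Next we find a test function $b$, even in every coordinate and supported in $B(0,|\theta|/2)$, such that
\[
f_0+b>0,\qquad v'_{f_0+b}(0)\,v'_{f_0}(0)<0.
\]
Evenness ensures $v_b(0)=0$. If $c\ne0$, then
\[
\partial_1\psi_1=c|x|^{\gamma-1}\big(1+(\gamma-1)x_1^2/|x|^2\big)
\]
has opposite signs on the first axis and on the hyperplane $x_1=0$. A large multiple of a suitably placed nonnegative bump then works. If $c=0$, then $\gamma\le-D$. Take $b=\pm\epsilon'b_0(\cdot/\eta)$, where $b_0$ is even in every coordinate, $v'_{b_0}(0)\neq0$, and $\epsilon'$ is small and fixed. This works for small $\eta$, because $|v_b'(0)|$ is proportional to $\eta^{D+\gamma-1}$, which tends to infinity.

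We now restore the mode. By homogeneity there is a test function $g$ supported in $B(0,|\theta|/2)$ with $v_g(0)=1$. Let $s=(\|b\|+1)\chi((\cdot-\theta)/\rho)$. Since $\psi$ is smooth near $\theta$, both $v_s(0)$ and $v_s'(0)$ are $O(\rho^D)$. For small $\rho$, the function $f_1=f_0+b+s-v_s(0)g$ therefore satisfies
\[
f_1\in\hU,\qquad\mode(f_1)=\theta,\qquad v_{f_1}(0)=0,\qquad v'_{f_1}(0)\,v'_{f_0}(0)<0 .
\]

The segment $f_a=(1-a)f_0+af_1$ lies in $\hU$, since its endpoints share a mode. Along it $v_{f_a}(0)=0$, and $v'_{f_a}(0)$ vanishes at a single $a_*\in(0,1)$. We may assume that $v''_{f_{a_*}}(0)\ne0$. Otherwise, add to $f_1$ a small test function $h'$ with $v_{h'}(0)=v'_{h'}(0)=0\ne v''_{h'}(0)$; by compactness the segment stays in $\hU$.

For $a<a_*$, the point $0$ is a simple zero of $v_{f_a}$. The argument of Case 2 gives $T(f_a)=0$ for these $a$, and hence $T(f_{a_*})=0$. On a small interval about $0$, the function $v_{f_{a_*}}$ does not change sign and $v_g>0$. So, for one choice of sign, $v_{f_{a_*}\pm tg}$ has no zero in that interval for any $t>0$. But $T(f_{a_*}\pm tg)$ is a zero of this function, and it tends to $0$ as $t\to0$. This is a contradiction.
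\end{proof}

\section{Proofs of Regret Bounds}\label{app:regret}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Consider one block of $m$ pulls of arm $i$ at accuracy $\eta$, and condition on the past at its start. Let $\upsilon$ be the volume of a cube, and let $I_0$ be the cube containing $\theta_i$. Let $I$ be a cube whose centre is farther than $\eta$ from $\theta_i$. Every $f\in\mathcal Q_\Lambda(\theta_i)$ is at least $f(\theta_i)-\eta^2/(16\Lambda)$ on $I_0$, and at most $f(\theta_i)-\eta^2/(4\Lambda)$ on $I$.

For the observations $X_t$ of the block, put $Z_t=1_I(X_t)-1_{I_0}(X_t)$. Given the past, $Z_t$ has mean at most $-\upsilon\eta^2/(8\Lambda)$ and second moment at most $2\Lambda\upsilon$. With $\lambda=\eta^2/(32\Lambda^2)$, the inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives
\[
\E[e^{\lambda Z_t}\mid\text{past}]\le\exp\big(-\upsilon\eta^4/(512\Lambda^3)\big).
\]
The cube $I$ can be selected only if $\sum_tZ_t\ge0$. Markov's inequality and a union bound over the cubes give
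\[
\mathbb P(|\widehat\theta_i-\theta_i|>\eta)\le C\eta^{-D}\exp(-cm\eta^{D+4}).
\]
For $C_0$ large, a block that fits within the horizon has $\eta^{-D}\le m\le n$, and the right side is at most $n^{-2}$. There are at most $n$ blocks and all gaps are at most $2\Lambda$. So failures contribute at most $2\Lambda$ to the expected regret.

If no block fails, optimal arms stay active, and arm $i$ is removed by the end of the first phase with $4\eta<\Delta_i$. It is thus pulled $O(\Delta_i^{-(D+4)}\log n)$ times, which gives the first bound. For the second, charge $n\Delta$ to the arms with gap at most $\Delta$, and take $\Delta=(K\log n/n)^{1/(D+4)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
\underline{Necessity and part (b).}
Suppose that $f=\sum_j\lambda_jf_j$, where every $T(f_j)=\theta$ but $T(f)=\theta'\ne\theta$. Let $r(x)=\langle u,x\rangle$, with $u$ the unit vector along $\theta'-\theta$. Let arm 2 have density $\tau_{(\theta+\theta')/2}\varphi$. In the first environment, arm 1 uses $f_j$ with probability $\lambda_j$, independently at each round. In the second, it always uses $f$.

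The observations have the same law in both environments, but the optimal arms differ. The two expected regrets therefore sum to $n|\theta-\theta'|/2$. With Theorem~\ref{thm:affine}, this proves (b). Since finite sets are compact, it also shows that a learnable location is pairwise stable.

Suppose next that $T$ is discontinuous. Then there are $f_j\to f$ in $\U$, a unit vector $u$ and $\Delta>0$ such that $\langle u,T(f_j)-T(f)\rangle\ge2\Delta$ for all $j$. Use the score $\langle u,x\rangle$, and give arm 2 the density $\tau_{T(f)+\Delta u}\varphi$. All these densities together form a compact set.

Let $N$ be the number of pulls of arm 1. The expected regret is $\Delta\E_fN$ when arm 1 has density $f$. It is at least $\Delta(n-\E_{f_j}N)$ when arm 1 has density $f_j$. For fixed $n$, convergence in $L^1$ gives $\E_{f_j}N\to\E_fN$. So the minimax regret is at least $n\Delta/2$. A learnable location is therefore continuous, and Theorem~\ref{thm:sim} applies.

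\underline{Sufficiency.}
Fix a compact $\K\subset\U$. By compactness, the modes and all derivatives are uniformly bounded on $\K$. The Hessians at the modes are uniformly negative definite. Outside any fixed ball about its mode, each density is uniformly below its maximum. So there is $\Lambda$ with $f\in\mathcal Q_\Lambda(\mode(f))$ for all $f\in\K$, and the mode is learnable by Theorem~\ref{thm:regret}.

Now let $T$ be an $L^p$ centre and fix $\eta>0$. Let $B$ be a closed ball containing $T(\K)$. By compactness, there is $\kappa>0$ such that
\[
\Phi_f(y)\ge\Phi_f(T(f))+\kappa\qquad\text{whenever }f\in\K,\ y\in B,\ |y-T(f)|\ge\eta .
\]
The functions $\Phi_f$ are uniformly Lipschitz on $B$. So there is a finite set $Y\subset B$ that contains, for each $\theta\in B$, a point $y$ with $\Phi_f(y)\le\Phi_f(\theta)+\kappa/3$ for all $f\in\K$.

Pull each arm $m=\lceil\sqrt n\rceil$ times, and estimate its location by minimizing the empirical loss over $Y$. For each $y\in Y$, the terms $|X_t-y|^p-\Phi_{f_{t,i}}(y)$ are martingale differences with uniformly bounded variance. With probability $1-O(1/m)$, all their averages are smaller than $\kappa/3$ in absolute value. Every estimate is then within $\eta$ of $\theta_i$. Committing to the best estimated score gives $\E\mathcal R(n)\le2\eta n+O(\sqrt n)$. Since $\eta$ was arbitrary, $T$ is learnable.
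\end{proof}

\end{document}
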